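\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}

\title{\textbf{On the Complexity of Transfer Learning:\\ The Importance of a Common Design}}
\author{Claude}
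\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial-time algorithms for transfer learning with a shared linear representation under an arbitrary covariate distribution. Each task labels $\x$ through a monotone link applied to $\al^\top\B^\top\x$, where $\B\in\R^{d\times r}$ is shared and $\al$ belongs to the task. This covers halfspaces with no margin, logistic regression with weights of any size, and index models. We require only that the covariate distribution, or design, be the same for all tasks. For inputs with $b$-bit coordinates we prove two kinds of guarantees. (1) If the tasks share a link, then $(r/\eps)^{O(r^2)}\poly(d,b)$ time and training tasks, each with a number of samples independent of $d$, suffice to learn a new task from $m$ samples with excess risk $\eps+O(r\log(1/\eps)/m)$. (2) Even with unknown task-specific links, two samples per task suffice to learn a representation, and $m+1$ suffice to come within $\eps$ of the Bayes-optimal $m$-shot predictor. Here the time is a fixed polynomial in $d$ and $b$, times a factor exponential in a polynomial of the other parameters. Finally, we show that the common design cannot be dropped. Without it, the problem has no polynomial-time algorithm unless learning with errors can be solved in subexponential time.
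\end{abstract}

\section{Introduction}

A shared representation allows a new task to be learned from far fewer labels than its inputs have dimensions. \citet{tjj20} give a general statistical account of this effect. They consider tasks $f_j\circ\mathbf h\in\mathcal F\circ\mathcal H$ with a common design, and fit $\mathbf h$ by empirical risk minimization (ERM) on $t$ training tasks with $n$ samples each. If these tasks have diversity $\nu$, a new task with $m$ samples is then learned with excess risk of order $\nu^{-1}\sqrt{(C(\mathcal H)+tC(\mathcal F))/(nt)}+\sqrt{C(\mathcal F)/m}$, where $C(\cdot)$ measures complexity. Thus no single task has to supply $C(\mathcal H)$ samples.

The ERM problem is nonconvex, already for linear classifiers on a linear representation:
\[
\Pr[y=1\mid\x]=\sigma(\al^\top\B^\top\x),\qquad \B\in\R^{d\times r},\quad r\ll d,\quad \sigma\text{ nondecreasing}.
\]
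One halfspace can be learned under any design by linear programming, from about $d$ samples. When $n\ll d$, however, no training task can be learned alone, and pooled samples carry conflicting labels. The known efficient methods for this regime rely on linear responses, on Gaussian-like designs, or on small weight norms. This leaves a basic question open.
\begin{center}
\textbf{Can the benefit of a shared representation be obtained in polynomial time,\\ whatever the distribution of the inputs?}
\end{center}
We show that it can. Informally, for inputs with $b$-bit coordinates, our algorithm attains on a new task
\[
\text{excess risk}\ \le\ \eps+O\Big(\frac{r\log(1/\eps)}{m}\Big)
\qquad\text{with}\qquad n=(r/\eps)^{O(r)},\quad t,\ \text{time}\ \le\ (r/\eps)^{O(r^2)}\poly(d,b).
\]
Up to the logarithm, the term in $m$ is the parametric rate of a learner that is given $\B$. Neither $n$ nor $m$ depends on $d$, and no margin, norm or condition number appears. For every fixed $r$ the time is polynomial in $d$, $b$ and $1/\eps$.

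The paper makes three contributions.
\begin{itemize}[leftmargin=.5cm]
\item We show that \emph{two} samples per task suffice to learn a representation efficiently under any common design, even if each task has its own unknown link (Theorem~\ref{thm:pairs}). The main tool is a linear program over pairs of inputs, together with a rounding procedure for it (Lemma~\ref{lem:split}).
\item We give two end-to-end guarantees. One comes within $\eps$ of the best $m$-shot predictor, even one that knows $\B$ and the distribution of tasks (Theorem~\ref{thm:bayes}). The other is the bound displayed above (Theorem~\ref{thm:poly}).
\item We show that tractability depends on the common design. Take halfspaces with $r\le(\log d)^{1/3}$. With a common design, $m=O(r)$ samples give constant error in polynomial time. With task-dependent designs, $2^{(\log d)^{2/3}}$ samples do not, under a lattice assumption (Theorem~\ref{thm:hard}).
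\end{itemize}

\subsection{Related Work}

Statistical guarantees for learning a shared representation go back to \citet{baxter} and \citet{mpr}. Bounds based on task diversity appear in \cite{du,tjj20,xu,zhang}. For nonlinear models these works analyze a global empirical risk minimizer. The logistic regression guarantee of \cite[Theorem 4]{tjj20} also asks for a well-conditioned sub-gaussian design, weights of constant norm and $n\gtrsim d$. The closest distribution-free result is that of \citet{alia}. They learn halfspaces over a linear representation from $r+2$ samples per task and $d\,(1/\eps)^{O(r)}$ tasks, allowing task-dependent designs, without a polynomial bound on the running time.

Efficient algorithms are known for linear regression \cite{tjj21,kong,theku,duchi,ding}. Products of two samples from one task are used there by \citet{kong} and \citet{duchi}. Spectral estimators extend to nonlinear links, including task-dependent ones \cite{cai}. They need the whitened vectors $\E[y\x]$ to lie in the shared subspace, which holds for Gaussian designs and fails in general. Trace-norm regularization \cite{pm} is convex, but its bounds require $n$ to grow polynomially with the weight norm. The lifelong learner of \citet{bbv} assumes log-concave designs and learns some tasks from scratch. We know of no earlier polynomial-time algorithm, even for halfspaces with $r=2$, that handles an arbitrary common design with $n$ and $m$ independent of $d$.

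Several of our tools come from single-task learning. Outlier removal is due to \citet{bfkv} and \citet{dv}. Thresholding the solution of a convex program, removing the resulting region and repeating is the strategy of \citet{dgt} for Massart noise. Boosting by splitting and merging cells is due to \citet{mm}. \citet{kalai} applied it to Lipschitz monotone functions of a linear form, using the correlation between such a function and its argument. We stabilize estimates by randomly shifted rounding, as in \citet{ilps}. Our lower bound writes lattice decryption as a polynomial threshold function, as do \citet{dkmr} and \citet{tiegel}.

\section{Preliminaries}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive universal constants, and $\poly(\cdot)$ is a polynomial of universal degree. For a distribution $P$ we write $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$ for the norm and inner product of $L_2(P)$. Throughout, $1\le r\le d$ and $0<\eps\le1/2$.

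\subsection{Transfer learning with a common design}

Inputs lie in $\cX=\{\x\in\Z^d:\|\x\|_\infty\le2^b\}$ and labels lie in $\{0,1\}$. Real inputs are treated in Section~\ref{sec:apps}. A task $\tau$ is specified by its regression function $g_\tau(\x)=\Pr[y=1\mid\x]$. As in \cite{baxter}, tasks are drawn independently from an unknown distribution $\rho$, the \emph{environment}.

\begin{assumption}[Realizability]\label{as:real}
There is $\B\in\R^{d\times r}$ such that $\rho$-almost every task has the form $g_\tau(\x)=\sigma_\tau(\al_\tau^\top\B^\top\x)$, with $\al_\tau\in\R^r$ and $\sigma_\tau:\R\to[0,1]$ nondecreasing.
\end{assumption}

\begin{assumption}[Common design]\label{as:design}
The samples of each task are i.i.d., and their inputs follow one distribution $P$ on $\cX$ that does not depend on the task.
\end{assumption}

The learner knows $r$ and $b$. It does not know $\B$, $P$, $\rho$ or the links. In the training phase it sees $t$ tasks with $n$ samples each. In the test phase it sees $m$ samples of a new task $g_0$ and outputs $\hat g$. We measure the excess squared loss,
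\[
\text{Transfer Learning Risk}=\E\,\|\hat g-g_0\|_P^2 ,
\]
where the expectation is over all the randomness and $g_0\sim\rho$ unless stated otherwise.

A fixed list of training tasks, as in \cite{tjj20}, is covered by taking $\rho$ uniform on the list. An algorithm that draws $t$ tasks from a list of at least $t^2/\eps$ draws no task twice, except with probability $\eps$.

\subsection{Computational model}

Running time counts bit operations. The algorithms are randomized, and the representations they output are nonlinear. Each is computed by a branching program whose nodes test whether $\x$ lies in the intersection of an ellipsoid and a halfspace. Evaluating the output at a point takes no longer than the stated training time.

\section{Main Results}\label{sec:main}

We begin with the training phase, then give the guarantees for new tasks, and end with the lower bound. All proofs are in the appendices.

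\subsection{Learning shared representations}

Our first representation maps each input to its cell in a partition of $\cX$. We assess it by the task-averaged representation difference of \cite{tjj20}, with the squared loss and arbitrary functions of the cell as task-specific maps.

\begin{definition}
The \textbf{representation error} of a partition $\Pi$ of $\cX$ is
\[
V(\Pi)=\E_{\tau\sim\rho}\,\min\big\{\|g_\tau-u\|_P^2:\ u\text{ is constant on each cell of }\Pi\big\}.
\]
\end{definition}

\begin{theorem}\label{thm:pairs}
Let Assumptions~\ref{as:real} and~\ref{as:design} hold. For some $N=\exp(O(r^5/\eps^5))$, there is an algorithm that uses $\poly(N,d,b)$ time and training tasks, with $n=2$ samples per task, and outputs a partition $\Pi$ with at most $N$ cells and $\E\,V(\Pi)\le\eps$.
\end{theorem}

One sample per task is not enough. If the link is logistic and $\rho$ is invariant under $\al\mapsto-\al$, a single label is independent of its input.

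We describe the idea of the proof. Regard $G(\x)=(g_\tau(\x))_\tau$ as a vector in $L_2(\rho)$. These vectors are never observed, but two samples from one task satisfy $\E[yy'\mid\x,\x']=\langle G(\x),G(\x')\rangle_\rho$. We want cells on which $G$ is nearly constant, and we obtain them in three steps.

First, if $G$ varies on a cell, then some affine function $p$ has $\|\Cov(G,p)\|_\rho\gtrsim(\eps/r)\,\E|p|$ on that cell. The $L_1$ normalization is essential. For example, if $x=\pm2^j$ with a random sign and $j$ uniform in $[b]$, the ordinary correlation between $x$ and its sign is only $O(b^{-1/2})$.

Second, finding such a $p$ means maximizing a ratio of two norms, which is a nonconvex problem. We replace $p(\x)p(\x')$ by a general bilinear form, which gives a linear program. Fixing one argument of its solution at a random input, and thresholding at a random level, gives a region on which the mean of $G$ is shifted by $\Omega(\eps^2/r^2)$.

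Third, this region may have mass only $1/\poly(d,b)$, so repeated subdivision would be too expensive. But all conditional means of $G$ lie in a set of Gaussian width $O(\sqrt r)$. After removing many small regions we can therefore merge them into a number of cells that does not depend on $d$, and start again.

\subsection{Transferring to new tasks}

Fix the squared loss or the zero-one loss. Let $R_m^\star$ be the least expected loss of any rule that predicts a new label of a task $\tau\sim\rho$ from its input and $m$ samples of $\tau$. The rule may depend on $\B$, $P$ and $\rho$, and may use unlimited computation. No transfer learning method has expected loss below $R_m^\star$.

\begin{theorem}\label{thm:bayes}
Let Assumptions~\ref{as:real} and~\ref{as:design} hold and let $m\ge1$. There is an algorithm that uses $\exp(\poly(r,m,1/\eps))\poly(d,b)$ time and training tasks, with $n=m+1$ samples per task, and has expected loss at most $R_m^\star+\eps$ on the new task.
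\end{theorem}

When the tasks share a link, larger training tasks make the dependence on $1/\eps$ polynomial. We can then also treat a fixed new task, provided that the environment covers it.

\begin{definition}
The environment $(\nu,\eps_0)$-\textbf{covers} a function $g_0:\cX\to[0,1]$ if $\rho\{\tau:\|g_\tau-g_0\|_P^2\le\eps_0\}\ge\nu$.
\end{definition}

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:real} and~\ref{as:design} hold, with $\sigma_\tau=\sigma$ for one unknown link $\sigma$. There is an algorithm whose training phase uses $(r/\eps)^{O(r^2)}\poly(d,b)$ time and tasks, with $n=(r/\eps)^{O(r)}$ samples per task. It outputs a list $\cU$ of $(1/\eps)^{O(r)}$ functions such that, for every $m$, least squares over $\cU$ has
\[
\text{Transfer Learning Risk}\ \le\ \eps+\frac{Cr\log(1/\eps)}{m}.
\]
For every fixed new task that is $(\nu,\eps_0)$-covered, the risk is at most $C\big(\eps/\nu+\eps_0+r\log(1/\eps)/m\big)$.
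\end{theorem}

The last bound has the same form as the guarantee under $(\nu,\eps_0)$-diversity in \cite{tjj20}. Coverage asks more of the training tasks than their spanning condition, but it asks nothing of the design.

To prove Theorem~\ref{thm:poly} we partition the tasks as well as the inputs. Each task descends a tree, guided by its own samples, and its predictor improves at every level. The tree is deep, but nearby tasks follow the same path, so only a small part of it has to be built.

\subsection{Hardness without a common design}

Now allow each task to have its own design. The problem remains statistically easy \cite{alia}. We show that it becomes computationally hard, assuming that learning with errors \cite{regev} with binary secrets needs nearly exponential time.

\begin{assumption}[Learning with errors]\label{as:lwe}
For every $\beta<1$ there are a polynomially bounded modulus $q=q(\lambda)\ge16$ and a distribution $\chi$ on the integers of $[-q/8,q/8]$ with the following property. Let $\mathbf s$ be uniform in $\{0,1\}^\lambda$. No algorithm running in time $2^{O(\lambda^\beta)}$ has constant advantage in distinguishing independent samples $(\mathbf a,\ \mathbf a^\top\mathbf s+e \bmod q)$, with $\mathbf a$ uniform in $\Z_q^\lambda$ and $e\sim\chi$, from uniform samples.
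\end{assumption}

Binary secrets are as hard as uniform secrets up to a logarithmic loss in the dimension \cite{blprs}. An assumption of this strength is used in \cite{dkmr}.

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{as:lwe} hold and fix $\eta\in(0,1)$. Consider environments of noiseless halfspace tasks $y=\one[\al_\tau^\top\B^\top\x>0]$ with task-dependent designs, $r\le(\log_2 d)^\eta$ and $b\le(\log_2 d)^2$. No algorithm that runs in time $d^{O(1)}$ and uses $m\le2^{(\log_2 d)^{1-\eta}}$ samples of the new task has expected zero-one error at most $0.4$ on all such environments. This holds for every choice of $n$ and $t$.
\end{theorem}

For $\eta<1/2$ and constant $\eps$, the algorithm of Theorem~\ref{thm:poly} runs in time $\poly(d)$ with these parameters and needs only $m=O(r)$. So the two settings are separated by Assumption~\ref{as:design} alone.

\section{Applications}\label{sec:apps}

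We specialize the results to three models. The second and third correspond to the two examples with a linear representation in \cite{tjj20}.

\subsection{Multitask Halfspaces}

Let $y=\one[\al_\tau^\top\B^\top\x>0]$, with an arbitrary common design on $\cX$ and an arbitrary environment.

\begin{corollary}\label{cor:half}
With the resources of Theorem~\ref{thm:poly}, the expected zero-one error on the new task is $O(\eps+r\log(1/\eps)/m)$. With the resources of Theorem~\ref{thm:bayes}, it is at most $r/(m+1)+\eps$.
\end{corollary}

Learning the new task alone has worst-case error of order $\min(1,d/m)$.

\subsection{Multitask Logistic Regression}

Let $\sigma$ be the sigmoid function and let $P$ be any distribution on $\{\x\in\R^d:\|\x\|\le D\}$. Suppose that $\|\B\al_\tau\|\le W$, where $D$ and $W$ are known and $DW\ge1$.

\begin{corollary}\label{cor:logit}
Transfer learning risk $2\eps+Cr\log(1/\eps)/m$ is attained with $n=(r/\eps)^{O(r)}$ samples per task and $(r/\eps)^{O(r^2)}\poly(d,\log(2DWm))$ training time and tasks.
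\end{corollary}

The norms enter only through a logarithm, and they do not affect $n$ or the risk. The guarantee therefore extends to the nearly noiseless regime, where the diversity bound in \cite[Lemma 1]{tjj20} degrades exponentially in $W$.

\subsection{Multitask Index Models}

Let $y\in[0,1]$ and $\E[y\mid\x]=\sigma_\tau(\al_\tau^\top\B^\top\x)$, with a common design on $\cX$. Each task has its own unknown nondecreasing link, which may be discontinuous.

\begin{corollary}\label{cor:index}
With the resources of Theorem~\ref{thm:bayes}, the transfer learning risk is at most $C\sqrt{r/m}+\eps$.
\end{corollary}

\section{Conclusion}

Under a common design, a shared linear representation can be exploited in polynomial time with no further condition on the inputs. Under a lattice assumption, the same is false when the designs vary. Our bounds leave two gaps. The number of training tasks is a polynomial in $d$ of larger degree than ERM needs. The running time is exponential in a polynomial of $r$, and we do not know whether this is necessary. It would also be interesting to decide whether Theorem~\ref{thm:hard} holds for some fixed $r$.

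\newpage
\appendix
\begin{center}{\LARGE\bf Appendices}\end{center}

\textbf{Notation:} In Appendices~\ref{app:pairs}--\ref{app:poly} we append a coordinate equal to $1$ to every input and continue to write $d$ for the dimension. Define $G:\cX\to L_2(\rho)$ by $G(\x)(\tau)=g_\tau(\x)$. For $S\subseteq\cX$ of positive mass let
\[
\mu_S=\E[G(\x)\mid\x\in S],\qquad v(S)=\E\big[\|G(\x)-\mu_S\|_\rho^2\mid\x\in S\big]=\E_\tau\Var(g_\tau\mid S).
\]
Then $V(\Pi)=\sum_{S\in\Pi}P(S)v(S)$. All the vectors $G(\x)$ and $\mu_S$ are $[0,1]$-valued functions of $\tau$, so any two are at distance at most $1$. We fix
\[
\gamma=\frac{\eps^2}{32(r+1)^2},\qquad K=\lceil2\gamma^{-2}\log(1/\eps)\rceil .
\]
It suffices to prove each upper bound with $C\eps$ in place of $\eps$.

Every estimate uses fresh tasks. ``With high probability'' means with probability $1-\delta$, at the cost of a factor $\poly(\log(1/\delta))$. We choose $\delta$ so that all such events in a run hold together with probability $1-\eps$, and we stop a run that exceeds its budget. All errors are at most $1$, so failures add at most $\eps$ to the expected error.

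\section{Proofs in Section~\ref{sec:main}}

\subsection{Pairs of Samples and Metric Entropy}\label{app:pairs}

A \emph{pair} consists of two samples $(\x,y),(\x',y')$ of one random task. By Assumption~\ref{as:design}, the inputs are independent of the task. Hence
\begin{equation}\label{eq:pair}
\E[yy'\mid\x,\x']=\langle G(\x),G(\x')\rangle_\rho,\qquad
\E[yy'\mid\x\in R,\ \x'\in S]=\langle\mu_R,\mu_S\rangle_\rho .
\end{equation}
For sets of mass at least $\pi$, Hoeffding's inequality shows that $\poly(1/\pi,1/\eta)$ pairs estimate $\langle\mu_R,\mu_S\rangle_\rho$ and $\|\mu_R-\mu_S\|_\rho$ to within $\eta$, with high probability.

\begin{lemma}\label{lem:entropy}
Let Assumption~\ref{as:real} hold and let $0<\eta\le1$.
\begin{enumerate}[label=(\alph*)]
\item The set $G(\cX)$ has an $\eta$-net in $L_2(\rho)$ of size $(2/\eta)^{Cr}$.
\item Every $\eta$-separated subset of the convex hull of $G(\cX)$ has at most $\exp(Cr/\eta^2)$ elements.
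\item For a fixed link $\sigma$, the functions $\x\mapsto\sigma(\al^\top\B^\top\x)$, $\al\in\R^r$, have an $\eta$-net in $L_2(P)$ of size $(2/\eta)^{Cr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\tau$ and $s$, the set $\{\mathbf z\in\R^r:\sigma_\tau(\al_\tau^\top\mathbf z)>s\}$ is an open or closed halfspace, the empty set, or $\R^r$. An arrangement of $J\ge r$ hyperplanes in $\R^r$ has at most $(CJ/r)^r$ faces. So the functions $\tau\mapsto\sigma_\tau(\al_\tau^\top\mathbf z)$, indexed by $\mathbf z$, have pseudo-dimension $O(r)$. A $[0,1]$-valued class of pseudo-dimension $D$ has $L_2$ covering numbers at most $(2/\eta)^{CD}$ under every probability measure \cite{haussler}. This proves (a). Exchanging the roles of $\al$ and $\mathbf z$ proves (c).

By (a) and Dudley's entropy integral, $G(\cX)$ has Gaussian width $O(\sqrt r)$. Its convex hull has the same width, and Sudakov minoration gives (b) \cite[Theorems 5.22 and 5.30]{wain}.
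\end{proof}

\subsection{A Linear Program over Pairs}

The first lemma is a version of outlier removal \cite{bfkv,dv}. We include a short proof.

\begin{lemma}\label{lem:outlier}
Given samples from a distribution $Q_0$ on $\cX$, in time $\poly(d,b,1/\gamma)$ one finds a possibly degenerate ellipsoid $E$ centered at $0$ and a linear map $\varphi$ that is injective on the span of $E$. With high probability, for a known $\kappa=1/\poly(d,b,1/\gamma)$,
\[
Q_0(E)\ge1-\gamma,\qquad \|\varphi(\x)\|\le1\ \text{ on }E,\qquad \E_{Q_0}[\varphi\varphi^\top\mid E]\succeq\kappa I .
\]
\end{lemma}

\begin{proof}
Draw $J\ge4d/\gamma$ points and put $\Gamma=\lceil4d^2\log(Jd4^b)/\gamma\rceil$. Let $\Sigma$ be the sum of $\x\x^\top$ over the points not yet deleted. While one of these points has $\x^\top\Sigma^+\x>\Gamma/J$, delete it.

The product of the nonzero eigenvalues of $\Sigma$ is a positive integer, and it is at most $(Jd4^b)^d$. A deletion either lowers the rank or multiplies this product by $1-\x^\top\Sigma^+\x\le e^{-\Gamma/J}$. So the number of deletions is at most $d+d^2(J/\Gamma)\log(Jd4^b)\le\gamma J/2$.

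At the end let $E=\{\x\in\mathrm{range}(\Sigma):\x^\top\Sigma^+\x\le\Gamma/J\}$ and $\varphi(\x)=(J\Sigma^+/\Gamma)^{1/2}\x$, written in orthonormal coordinates of the range. Then $\|\varphi\|\le1$ on $E$, and $E$ contains all the remaining points. Thus the sample mean of $\one_E$ is at least $1-\gamma/2$. For every unit $\w$, the sample mean of $\one_E\,(\w^\top\varphi)^2$ is at least $1/\Gamma$.

As $E$, $\varphi$ and $\w$ vary, these $[0,1]$-valued functions form a class of pseudo-dimension $\poly(d)$. Since $\Gamma$ is logarithmic in $J$, some $J=\poly(d,b,1/\gamma)$ makes all their sample means accurate to within $1/(2\Gamma)\le\gamma/2$. This gives the claim with $\kappa=1/(2\Gamma)$. To keep $\varphi$ rational, use an $LDL^\top$ factorization and round its diagonal to powers of $4$. This costs a factor $4$ in $\kappa$.
\end{proof}

For a distribution $Q$ on $\cX$ with $\mu=\E_QG$, define the linear map
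\[
\cT p=\E_{\x\sim Q}\big[p(\x)(G(\x)-\mu)\big]\in L_2(\rho),\qquad\text{so that}\qquad(\cT p)(\tau)=\Cov_Q(g_\tau,p).
\]

\begin{lemma}\label{lem:corr}
If $v=\E_\tau\Var_Q(g_\tau)>0$, there is an affine function $p$ with $\E_Q|p|=1$ and $\|\cT p\|_\rho\ge v/(r+1)$.
\end{lemma}

\begin{proof}
Fix a task $g=\sigma(u)$, where $u=\al^\top\B^\top\x$, with mean $\bar g$ and $\Var_Q(g)>0$. Let $\theta$ be the largest value of $u$ on the support of $Q$ at which $g\le\bar g$. Then $g-\bar g$ and $u-\theta$ never have opposite signs. Their positive parts are both nondecreasing in $u$, and their negative parts are both nonincreasing in $u$. Chebyshev's association inequality gives
\begin{align*}
\Cov(g,u-\theta)&=\E[(g-\bar g)_+(u-\theta)_+]+\E[(g-\bar g)_-(u-\theta)_-]\\
&\ge\E(g-\bar g)_+\,\E(u-\theta)_++\E(g-\bar g)_-\,\E(u-\theta)_-
=\tfrac12\E|g-\bar g|\ \E|u-\theta| .
\end{align*}
Also $\Var(g)=\E[(g-\bar g)(g-\frac12)]\le\frac12\E|g-\bar g|$. So $p_\tau=(u-\theta)/\E|u-\theta|$ satisfies $\Cov(g_\tau,p_\tau)\ge\Var(g_\tau)$.

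Every $p_\tau$ is a unit vector in the subspace of $L_1(Q)$ spanned by $1$ and the coordinates of $\B^\top\x$. By Auerbach's lemma, this subspace has a basis of at most $r+1$ unit vectors $p_i$ in which every unit vector has coefficients in $[-1,1]$. Hence $\Var(g_\tau)\le\sum_i|\Cov(g_\tau,p_i)|$ for almost all $\tau$. Averaging over $\tau$ gives $v\le\sum_i\|\cT p_i\|_\rho$, so one of the $p_i$ is as required.
\end{proof}

The next lemma is the main algorithmic step.

\begin{lemma}\label{lem:split}
There is a procedure \textsc{Split} that takes a membership test for $S\subseteq\cX$ and a number $p_0\in(0,1]$, and uses $\poly(d,b,1/\eps,1/p_0)$ time, pairs and membership tests. It either fails or returns the intersection $R$ of $S$ with an ellipsoid and a halfspace. For a known $\pi=p_0/\poly(d,b,1/\eps)$, with high probability:
\begin{enumerate}[label=(\roman*)]
\item if it returns $R$, then $P(R)\ge\pi$ and $\|\mu_R-\mu_S\|_\rho\ge\gamma$;
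\item if $P(S)\ge p_0$ and $v(S)\ge\eps$, then it does not fail.
\end{enumerate}
\end{lemma}

\begin{proof}
The procedure generates candidate sets $R\subseteq S$ and tests each one. It estimates $P(R)$ to within $\pi$ and rejects $R$ if the estimate is below $2\pi$. Otherwise it estimates $\|\mu_R-\mu_S\|_\rho$ to within $\gamma$ and accepts $R$ if the estimate is at least $2\gamma$. It fails if it accepts no candidate within its budget. This gives (i). For (ii) we must generate a candidate with
\begin{equation}\label{eq:goal}
P(R)\ge3\pi\qquad\text{and}\qquad\|\mu_R-\mu_S\|_\rho\ge3\gamma .
\end{equation}

\emph{Removing outliers.} Apply Lemma~\ref{lem:outlier} to $P(\cdot\mid S)$. Let $Q=P(\cdot\mid S\cap E)$ and $\mu=\mu_{S\cap E}$. At most a $\gamma$ fraction of $S$ is removed, so
\[
\|\mu-\mu_S\|_\rho\le\gamma,\qquad \eps\le v(S)\le\E[\|G-\mu\|_\rho^2\mid S]\le v(S\cap E)+\gamma .
\]
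In particular $v(S\cap E)\ge\eps/2$. We obtain pairs with design $Q$ by keeping those whose two inputs lie in $S\cap E$. This does not change the law of the task.

\emph{The program.} Write $\varphi=\varphi(\x)$ and $\varphi'=\varphi(\x')$ for independent $\x,\x'\sim Q$. On matrices $\M$ with entries in $[-1/d,1/d]$, define the concave function
\[
\Psi(\M)=\E\big[\langle G(\x)-\mu,G(\x')-\mu\rangle_\rho\ \varphi^\top\M\varphi'\big]-4\gamma\,\E\big|\varphi^\top\M\varphi'\big| .
\]
Such matrices satisfy $|\varphi^\top\M\varphi'|\le1$.

Since the inputs have a constant coordinate, every affine function is linear in $\varphi$ on the support of $Q$. Rescaling the function of Lemma~\ref{lem:corr} gives $p=\w^\top\varphi$ with $\|\w\|=1$ and
\[
\|\cT p\|_\rho^2\ge\Big(\frac{\eps}{2(r+1)}\Big)^2(\E|p|)^2=8\gamma(\E|p|)^2 .
\]
As $|p|\le1$, we have $\E|p|\ge\E p^2\ge\kappa$. With $\beta=\gamma\kappa^2/d$, it follows that
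\[
\Psi(\w\w^\top/d)=\frac{\|\cT p\|_\rho^2-4\gamma(\E|p|)^2}{d}\ge4\beta .
\]

By \eqref{eq:pair}, the first term of $\Psi(\M)$ equals $\E[yy'(\varphi-\E\varphi)^\top\M(\varphi'-\E\varphi)]$. This is a linear function of $\M$ whose coefficients can be estimated from pairs. The second term is the mean of a bounded Lipschitz function of at most $d^2$ variables. So polynomially many pairs give an empirical version of $\Psi$ that is uniformly within $\beta$ of it. Maximizing the empirical version is a linear program. Its solution $\M$ satisfies $\Psi(\M)\ge2\beta$.

\emph{Rounding.} For $\x\in S\cap E$ and $s\in[0,1]$ put
\[
p_\x(\cdot)=\varphi(\x)^\top\M\varphi(\cdot),\qquad R^\pm_{\x,s}=\{\x'\in S\cap E:\ \pm p_\x(\x')>s\}.
\]
The first term of $\Psi(\M)$ is $\E_\x\langle G(\x)-\mu,\cT p_\x\rangle_\rho$. This is at most $\E_\x\|\cT p_\x\|_\rho$, because $\|G(\x)-\mu\|_\rho\le1$. On $S\cap E$ we also have
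\[
p_\x=\int_0^1\big(\one_{R^+_{\x,s}}-\one_{R^-_{\x,s}}\big)\,ds,\qquad
|p_\x|=\int_0^1\big(\one_{R^+_{\x,s}}+\one_{R^-_{\x,s}}\big)\,ds .
\]
Define the score of a set by
\[
\Delta(R)=\|\cT\one_R\|_\rho-4\gamma Q(R)=Q(R)\big(\|\mu_R-\mu\|_\rho-4\gamma\big).
\]
The triangle inequality now gives
\[
2\beta\le\Psi(\M)\le\E_\x\int_0^1\big(\Delta(R^+_{\x,s})+\Delta(R^-_{\x,s})\big)\,ds .
\]

Generate a candidate by drawing $\x\sim Q$, a uniform $s$ and a uniform sign. (The values of $p_\x$ have a common denominator, so $s$ is needed only to polynomially many bits.) Then $\E\Delta(R)\ge\beta$ and $\Delta(R)\le Q(R)\le1$. So with probability at least $\beta/2$ we have $\Delta(R)\ge\beta/2$. In that case $Q(R)\ge\beta/2$ and $\|\mu_R-\mu\|_\rho\ge4\gamma$, which gives \eqref{eq:goal} with $\pi=p_0\beta/12$. With high probability, one of polynomially many independent candidates has this property.
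\end{proof}

\subsection{Training Phase/Test Phase Proofs}

\begin{lemma}\label{lem:refine}
Given a partition $\Pi$ with at most $N$ cells, $\poly(d,b,N,1/\eps)$ time, pairs and evaluations of $\Pi$ suffice to find a partition $\Pi'$, with polynomially many cells, such that with high probability
\[
V(\Pi')\le\frac{V(\Pi)+2\gamma^2\eps}{1+\gamma^2}.
\]
\end{lemma}

\begin{proof}
Take $p_0=\eps/N$. For each cell $S$, call \textsc{Split}, make the returned set $R$ a cell of $\Pi'$, and replace $S$ by $S\setminus R$. Repeat until the procedure fails, and make what remains of $S$ a cell of $\Pi'$. The returned sets are disjoint and have mass at least $\pi$, so there are at most $N+1/\pi$ calls. Let $\theta$ be the total mass of these sets.

By the decomposition of variance, separating $R$ from $S$ lowers $V$ by at least $P(R)\|\mu_R-\mu_S\|_\rho^2\ge\gamma^2P(R)$. Hence $V(\Pi')\le V(\Pi)-\gamma^2\theta$. Each of the at most $N$ remainders has mass below $p_0$ or variance below $\eps$. Hence $V(\Pi')\le\theta+2\eps$. Eliminating $\theta$ proves the lemma.
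\end{proof}

We will use the following recursion twice. If $V_0\le1$ and
\begin{equation}\label{eq:rec}
V_{s+1}\le\frac{V_s+2\gamma^2\eps}{1+\gamma^2}+\gamma^2\eps ,
\end{equation}
then $V_{s+1}-4\eps\le(V_s-4\eps)/(1+\gamma^2)$, and so $V_K\le5\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\eta^2=\gamma^2\eps/10$, and let $N$ be one more than the bound in Lemma~\ref{lem:entropy}(b). Then $N=\exp(O(r^5/\eps^5))$. Start from the trivial partition and perform $K$ rounds. Each round applies Lemma~\ref{lem:refine} and then merges the $J$ resulting cells as follows.

Using estimates of the masses, collect the light cells into one cell. We can arrange that each collected cell has mass at most $\eta^2/J$ and that every other cell has mass at least $\eta^2/(4J)$. This raises $V$ by at most $\eta^2$.

Estimate the distances between the means of the other cells to within $\eta$, and scan these cells in any order. If a cell is within estimated distance $2\eta$ of an existing leader, assign it to that leader. Otherwise make it a new leader. Finally, merge each leader with the cells assigned to it.

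The means of the leaders are $\eta$-separated points in the convex hull of $G(\cX)$. So at most $N$ cells remain. Each mean is within $3\eta$ of the mean of its leader, so merging raises $V$ by at most $9\eta^2$. The total increase is at most $10\eta^2=\gamma^2\eps$. Thus \eqref{eq:rec} holds, and the last partition has $V\le5\eps$. Each round adds $\poly(N,d,b)$ nodes to the branching program, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Apply Theorem~\ref{thm:pairs} with accuracy $\eps^2/(m+1)^2$, and let $\Pi$ be the output, with at most $N$ cells. Let $\bar g_\tau$ be the function obtained by averaging $g_\tau$ over each cell. Let $\mathcal L$ be the law of $m+1$ samples from a random task, and let $\bar{\mathcal L}$ be the same law with $\bar g_\tau$ in place of $g_\tau$. Coupling the labels gives
\[
\mathrm{TV}(\mathcal L,\bar{\mathcal L})\le(m+1)\,\E_{\tau,\x}|g_\tau(\x)-\bar g_\tau(\x)|\le(m+1)\sqrt{V(\Pi)} .
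\]
The expectation of the right side is at most $\eps$.

Under $\bar{\mathcal L}$, the conditional law of the labels given the inputs depends only on the cells of the inputs. So some optimal rule for $\bar{\mathcal L}$ looks only at cells and labels. Losses lie in $[0,1]$, so under $\mathcal L$ this rule has loss at most $R_m^\star+2\,\mathrm{TV}(\mathcal L,\bar{\mathcal L})$.

The sequence of cells and labels of a task takes at most $(2N)^{m+1}$ values. Its empirical law on $\lceil(2N)^{m+1}/\eps^2\rceil$ fresh tasks is therefore within expected total variation distance $\eps$ of its true law. Output the optimal rule for the empirical law, which is a table of conditional means or majority labels. Its expected loss is at most $R_m^\star+4\eps$.
\end{proof}

\subsection{Polynomial Dependence on the Accuracy}\label{app:poly}

We first replace the merging step by a projection onto a small number of features.

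\begin{lemma}\label{lem:features}
Let $0<\eta\le\eps$ and let $k=(2/\eta)^{O(r)}$ be the bound in Lemma~\ref{lem:entropy}(a). Given $u:\cX\to\eta\Z\cap[0,1]$, $\poly(d,b,k,1/\eta)$ time, pairs and evaluations of $u$ suffice to find functions $\psi_1,\dots,\psi_k$ such that, with high probability, $\|\psi_i\|_P\le2$ and
\[
\E_\tau\Big\|g_\tau-\sum_{i=1}^k\langle g_\tau,\psi_i\rangle_P\,\psi_i\Big\|_P^2\le\frac{\E_\tau\|g_\tau-u\|_P^2+2\gamma^2\eps}{1+\gamma^2}+C\eta .
\]
\end{lemma}

\begin{proof}
The partition $\Pi$ into level sets of $u$ has $V(\Pi)\le\E_\tau\|g_\tau-u\|_P^2$. Apply Lemma~\ref{lem:refine} to obtain $\Pi'$, and discard light cells of total mass at most $\eta$, as in the proof of Theorem~\ref{thm:pairs}. For the other cells $A$, the functions $e_A=\one_A/\sqrt{P(A)}$ are orthonormal. Projecting $g_\tau$ onto their span has mean squared error at most $V(\Pi')+\eta$.

The second-moment matrix of the coefficients $\langle g_\tau,e_A\rangle_P$ is the Gram matrix $\Sigma$ of the vectors $\sqrt{P(A)}\,\mu_A$. By Lemma~\ref{lem:entropy}(a), some subspace of $L_2(\rho)$ of dimension at most $k$ is within $\eta$ of every $G(\x)$. By convexity it is within $\eta$ of every $\mu_A$. So the eigenvalues of $\Sigma$ after the $k$th sum to at most $\sum_AP(A)\eta^2\le\eta^2$.

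Use \eqref{eq:pair} to estimate $\Sigma$ to within $\eta/k$ in spectral norm. The top $k$ eigenvectors of the estimate capture all but $\eta^2+2\eta$ of the trace of $\Sigma$. They define orthonormal combinations $\psi_i$ of the $e_A$ for which the left side of the claim is at most $V(\Pi')+4\eta$. (If there are fewer than $k$ cells, pad with zero functions.) With estimated masses and finite precision, we compute each $\psi_i$ to within $\eta/k$ in $L_2(P)$. This changes the sum in the claim by at most $3\eta$ in norm, and so changes the error by $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\eta=c\gamma^2\eps$ for a small constant $c$, let $k$ be as in Lemma~\ref{lem:features}, and put
\[
w=\frac{\eta}{k},\qquad \xi=\frac{\eta w}{kK},\qquad n_0=\Big\lceil\frac{kK}{\eta\xi^2}\Big\rceil,\qquad n=Kn_0+2 .
\]
Let $L=(2/\xi)^{O(r)}$ be the bound of Lemma~\ref{lem:entropy}(c) at scale $\xi$, and put $\pi_0=\eps/L$. Then $n=(r/\eps)^{O(r)}$ and $1/\pi_0=(r/\eps)^{O(r^2)}$. Divide the samples of each task into $K$ blocks of size $n_0$ and one reserved pair.

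\emph{The tree.} We build a tree of depth $K$, level by level. Each node $a$ carries a predictor $u_a:\cX\to\eta\Z\cap[0,1]$, and the root carries $0$. The position of a task at depth $s$ is determined by its first $s$ blocks.

At each depth $s<K$, use fresh tasks to estimate the probability of reaching each node. We \emph{expand} all nodes of probability at least $2\pi_0$, and none of probability below $\pi_0/2$. This takes $\poly(1/\pi_0)$ tasks, because empirical frequencies converge uniformly over singletons.

Let $\rho_a$ be the law of a task given that it reaches $a$. This environment satisfies Assumption~\ref{as:real}. The reserved pairs of the tasks that reach $a$ are pairs from $\rho_a$ with design $P$. To expand $a$, use them to run Lemma~\ref{lem:features} on $\rho_a$ and $u_a$, obtaining $\psi_1,\dots,\psi_k$. Then draw a uniformly random shift of the grid $w\Z$.

A task at $a$ uses its next block to estimate each $\langle g_\tau,\psi_i\rangle_P$ by the sample mean of $y\psi_i(\x)$. It rounds these estimates to the shifted grid, obtaining $(z_1,\dots,z_k)$, and moves to the child with this label. The predictor of that child is $\sum_iz_i\psi_i$, clipped to $[0,1]$ and rounded down to $\eta\Z$. A task that reaches an unexpanded node of depth less than $K$ is \emph{lost}. At most $2K/\pi_0$ nodes are expanded, and only these are stored. This gives the stated time and number of tasks.

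\emph{The error decreases along the tree.} Fix a tree for which all the high-probability events hold. For a fresh task, let $V_s$ be the expectation of $\|g_\tau-u_a\|_P^2$, where $a$ is its node at depth $s$, counting $0$ if it does not reach that depth.

Each sample mean has variance at most $4/n_0$. By Chebyshev's inequality, the $k$ estimates at a node are all within $\xi\le w$ of their targets, except with probability $4\eta/K$. In that case $\sum_iz_i\psi_i$ is within $4kw=4\eta$ of $\sum_i\langle g_\tau,\psi_i\rangle_P\psi_i$. Clipping is a contraction that fixes $g_\tau$, and the final rounding moves the predictor by at most $\eta$. Summing Lemma~\ref{lem:features} over the expanded nodes, weighted by their probabilities, gives
\[
V_{s+1}\le\frac{V_s+2\gamma^2\eps}{1+\gamma^2}+C\eta .
\]
For small $c$ this is \eqref{eq:rec}, so $V_K\le5\eps$.

\emph{Few tasks are lost.} Fix a $\xi$-net of the tasks of size $L$, independently of the algorithm. Each element $\bar g$ of the net has an \emph{ideal path}. It is obtained by rounding the exact coefficients $\langle\bar g,\psi_i\rangle_P$ at each node, until it reaches an unexpanded node or depth $K$. Associate a fresh task with an element $\bar g$ such that $\|g_\tau-\bar g\|_P\le\xi$.

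Suppose that the task is at an expanded node on the ideal path of $\bar g$. Except with probability $4\eta/K$, each of its estimates is within $3\xi$ of the corresponding coefficient of $\bar g$. The shift at this node is independent of these numbers and of the event that the node is reached. So each of the $k$ roundings separates the two numbers with probability at most $3\xi/w$. (Drawing the shift to precision $\xi$ changes only the constant.) The task therefore leaves the ideal path with probability at most $4\eta+CkK\xi/w=O(\eta)$, over the tree and the task.

A task that follows its ideal path and is lost stops at the last node of that path. There are at most $L$ such nodes. They are unexpanded, so each has probability at most $2\pi_0$. Hence a task is lost with probability at most $O(\eta)+2L\pi_0=O(\eps)$.

Give each fresh task the predictor $\hat u_\tau$ of the node where it stops. We have shown that
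\begin{equation}\label{eq:own}
\E\|g_\tau-\hat u_\tau\|_P^2\le C\eps .
\end{equation}

\emph{The list.} By Lemma~\ref{lem:entropy}(c), the tasks can be divided into $L_0=(1/\eps)^{O(r)}$ classes of diameter at most $\sqrt\eps$. Send $\lceil L_0/\eps\rceil$ fresh tasks down the tree, and let $\cU$ consist of their predictors. A class of mass $p$ is missed with probability at most $e^{-pL_0/\eps}\le\eps/(pL_0)$. So the class of $g_0\sim\rho$ is missed with probability at most $\eps$.

If that class is not missed, the first sampled task $\tau$ in it has law $\rho$ conditioned on the class. It satisfies $\|g_0-\hat u_\tau\|_P^2\le2\eps+2\|g_\tau-\hat u_\tau\|_P^2$. Averaging over the class of $g_0$ and using \eqref{eq:own},
\begin{equation}\label{eq:list}
\E\min_{u\in\cU}\|g_0-u\|_P^2\le C\eps .
\end{equation}
For a fixed $g_0$ that is $(\nu,\eps_0)$-covered, restrict \eqref{eq:list} to the tasks within distance $\sqrt{\eps_0}$ of $g_0$. The triangle inequality then gives $\E\min_{u\in\cU}\|g_0-u\|_P^2\le2\eps_0+C\eps/\nu$.

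\emph{The test phase.} Least squares over a finite class of $[0,1]$-valued functions satisfies \cite[Theorem 7.1]{gkkw}
\[
\E\|\hat g-g_0\|_P^2\le2\min_{u\in\cU}\|u-g_0\|_P^2+\frac{C(1+\log|\cU|)}{m}.
\]
Since $\log|\cU|=O(r\log(1/\eps))$, both claims follow.
\end{proof}

\subsection{Task-Dependent Designs}

The idea is that one polynomial threshold function decrypts almost all ciphertexts. A task with its own design can use its parameter $\al$ to correct the few exceptions in the support of that design.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta=\eta/6$, and take $q$ and $\chi$ from Assumption~\ref{as:lwe} with $\beta=1-\theta$. For large $\lambda$ put
\[
d=2^{\lceil\lambda^{1-\theta}\rceil},\qquad \Delta=\lceil\lambda^{1-2\theta}\rceil,\qquad
J=2^{\lceil\lambda^{1-5\theta}\rceil},\qquad r=2\lceil\lambda^{4\theta}\rceil+1 .
\]
Then $r\le(\log_2d)^\eta$, and every permitted $m$ is $o(J)$.

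\emph{The tasks.} Identify $\Z_q$ with $\{0,\dots,q-1\}$. From a challenge sample $(\mathbf a,z)$ and a uniform bit $y$, form $\mathbf v=(\mathbf a,\ z+y\lfloor q/2\rfloor\bmod q)$. A task is built from $J$ fresh examples $(\mathbf v_i,y_i)$, $i\in[J]$. Let $\x_i$ list all products of $i^j$, for $0\le j<r$, with a monomial of degree at most $\Delta$ in $\mathbf v_i$. There are at most $r(\lambda+2)^\Delta\le d$ such products, and we pad with zeros. Each is an integer with $O(r\log J+\Delta\log q)=O(\log d)$ bits. The task is the uniform distribution on $\{(\x_i,y_i):i\in[J]\}$.

The distinguisher runs the learner on independent tasks built in this way. It accepts if the learner correctly predicts the label of a fresh sample of the new task. Its running time is $d^{O(1)}=2^{O(\lambda^\beta)}$.

\emph{Uniform samples.} Here the $y_i$ are uniform bits, independent of each other and of all the $\x_i$. The index of the test sample occurs among the $m$ observed indices with probability at most $m/J$. So the distinguisher accepts with probability at most $1/2+o(1)$.

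\emph{Samples with secret $\mathbf s$.} Let $\ell(\mathbf v)=(v_{\lambda+1}-\mathbf a^\top\mathbf s)/q$, computed over the reals. If $y=0$, then $\ell(\mathbf v)$ is at distance less than $1/4$ from $\Z$. If $y=1$, it is at distance less than $1/4$ from $\frac12+\Z$.

Let $I$ be the interval of length $\Delta/2-1$ centered at $-\E[\mathbf a^\top\mathbf s]/q$. The variable $\mathbf a^\top\mathbf s/q$ is a sum of $\lambda$ independent terms in $[0,1]$, and $v_{\lambda+1}/q\in[0,1]$. By Hoeffding's inequality,
\[
\zeta:=\Pr[\ell(\mathbf v)\notin I]\le\exp(-c\Delta^2/\lambda)\le\exp(-c\lambda^{1-4\theta}).
\]
Let $p$ be a polynomial whose roots are simple and are exactly the points of $I\cap(\frac14+\frac12\Z)$. Its degree is at most $\Delta$, and $p(\ell(\mathbf v))$ is never zero. Choose the sign of $p$ so that $y=\one[p(\ell(\mathbf v))>0]$ whenever $\ell(\mathbf v)\in I$. Expanding $p\circ\ell$ in monomials gives a matrix $\B\in\R^{d\times r}$, depending only on $\mathbf s$, with
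\[
\B^\top\x_i=p(\ell(\mathbf v_i))\cdot(1,i,\dots,i^{r-1})^\top .
\]

For one task, let $F$ be the set of indices $i$ with $y_i\ne\one[p(\ell(\mathbf v_i))>0]$. A union bound gives
\[
\Pr[|F|>(r-1)/2]\le(J\zeta)^{(r+1)/2}\le e^{-c\lambda}.
\]
If $|F|\le(r-1)/2$, let $\al\in\R^r$ be the coefficient vector of the polynomial $i\mapsto\prod_{j\in F}\big((i-j)^2-\frac14\big)$. This polynomial is negative on $F$ and positive at all other integers. Therefore $y_i=\one[\al^\top\B^\top\x_i>0]$ for every $i\in[J]$.

Let $\rho_{\mathbf s}$ be the law of a task conditioned on $|F|\le(r-1)/2$. It is an environment of the kind described in the theorem. The distinguisher builds $d^{O(1)}$ tasks, and their joint law is within total variation distance $d^{O(1)}e^{-c\lambda}=o(1)$ of independent draws from $\rho_{\mathbf s}$. If the learner had error at most $0.4$, the distinguisher would accept with probability at least $0.6-o(1)$. This contradicts Assumption~\ref{as:lwe}.
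\end{proof}

\section{Proofs in Section~\ref{sec:apps}}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Since $g_0$ takes values in $\{0,1\}$, thresholding $\hat g$ at $1/2$ has error at most $4\|\hat g-g_0\|_P^2$. The first claim follows from Theorem~\ref{thm:poly}. Homogeneous halfspaces in $\R^r$ have VC dimension $r$. A rule that knows $\B$ can run the one-inclusion predictor, whose expected error is at most $r/(m+1)$ \cite{hlw}. So $R_m^\star\le r/(m+1)$, and Theorem~\ref{thm:bayes} gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logit}]
Round each input toward zero to a point $\tilde\x\in\omega\Z^d$, where $\omega=D2^{-b}$, and run the algorithm of Theorem~\ref{thm:poly} on $\tilde\x/\omega\in\cX$. The theorem would apply exactly if the labels were drawn with means $g_\tau(\tilde\x)$. We have $|g_\tau(\x)-g_\tau(\tilde\x)|\le W\omega\sqrt d$. Coupling all $nt+m$ labels shows that the risks in the two models differ by at most $(nt+m+2)W\omega\sqrt d$. Since $t$ is polynomial in $b$, this is at most $\eps$ for some $b=O(\log(2DWdm)+r^2\log(r/\eps))$.
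\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
Replace each response $y$ by a Bernoulli variable with mean $y$, which leaves $g_\tau$ unchanged. For a nondecreasing $\sigma$ with values in $[0,1]$,
\[
\sigma(\al^\top\mathbf z)=\int_0^1\one[\sigma(\al^\top\mathbf z)>s]\,ds
\]
is an average of indicators of halfspaces in $\R^r$. So the class of all such functions has Rademacher complexity $O(\sqrt{r/m})$ on $m$ points. A rule that knows $\B$ can run least squares over this class, and its expected excess risk is $O(\sqrt{r/m})$ by symmetrization and contraction. Theorem~\ref{thm:bayes} with the squared loss completes the proof.
\end{proof}

\end{document}
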